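# The Sample Complexity of Reward-Free RL under Bounded Rényi Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the Rényi entropy of the state-action distribution is a natural way to explore without rewards. Zhang, Cai, Huang and Li (2021) bounded the number of trajectories that entropy-maximizing policies must collect before planning succeeds for every reward. Their bound is polynomial in the number $S$ of states, as are the later minimax bounds. We replace $S$ by an effective number of states $S_\alpha\le S$, given by the largest attainable Rényi entropy of order $\alpha$, and we allow $S=\infty$.

Let $\kappa=(1+\alpha)/(1-\alpha)$. With $A$ actions, horizon $H$ and returns in $[0,B]$, a single entropy-maximizing policy needs on the order of
$$AS_\alpha^2H^{\kappa}(B/\epsilon)^{\max\{2,\kappa\}}$$
trajectories, once $S_\alpha$ exceeds a logarithmic confidence term. We prove a matching lower bound for all adaptive algorithms. In particular, the rate $\epsilon^{-2}$ holds on this class exactly when $\alpha\le1/3$. We also give an algorithm that attains the bound up to logarithmic factors in an unknown environment, without knowing $\alpha$, $S_\alpha$ or the state space.

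## 1 Introduction

In reward-free reinforcement learning (RL), an agent first explores an environment and must later plan for any reward from the collected data alone (Jin et al. 2020). Many large environments have long tails of states that are reachable but rarely reached. Counting these states overstates the difficulty of exploring, whereas an entropy discounts them. This suggests a question: *Does the entropy that an agent can attain determine how long it must explore?*

Zhang et al. (2021) proposed to explore by maximizing Rényi entropy of order $\alpha\in(0,1)$. Their main theorem concerns rewards in $[0,1]$ and a mixture of $H$ policies, one maximizer for each step. With $q=1/(1-\alpha)$, it states that
$$
M\ \ge\ c\Big(\frac{H^2SA}{\epsilon}\Big)^{q+1}\frac HA\log\frac{SAH}{p\epsilon} \tag{1}
$$
trajectories give a $3\epsilon$-optimal policy with probability $1-p$.

Other exploration methods have since reached $\tilde O(H^3S^2A/\epsilon^2)$ (Ménard et al. 2021; Li et al. 2024). Ridel and Cohen (2026) showed that this is optimal over all environments with $S$ states. Li et al. maximize a sum of logarithms of occupancies, which corresponds to the limit $\alpha\to0$. Related coverage objectives are studied by Amortila, Foster and Krishnamurthy (2024) and by Gu, Mitra and Javidi (2026).

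Several works go beyond the worst case. The instance-dependent reward-free bound of Al-Marjani, Tirinzoni and Kaufmann (2023) still contains polynomial factors of $S$. For regret minimization, Chen, Pacchiano and Zhang (2024) replace $S$ by the number of reachable states. Neither bound is finite when infinitely many states are reachable. For the estimation of one distribution, entropy is known to substitute for support size: see Han, Jiao and Weissman (2015) for Shannon entropy and Cohen, Kontorovich and Wolfer (2020) for order $1/2$. We obtain a sharp result of this kind for reward-free RL.

The paper makes three contributions.

- (Section 3) We improve (1) for every $\alpha\in(0,1)$. The new bound uses one policy, has no factor $\log(1/\epsilon)$, and stays finite when $S=\infty$. For small $\alpha$ it is the minimax tabular rate with $S$ replaced by $S_\alpha$.
- (Section 3) We prove a matching lower bound. Maximizing Rényi entropy is therefore minimax optimal, among all exploration strategies, on environments where that entropy is bounded.
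- (Section 4) We remove the assumption that a maximizer is given, at the cost of logarithmic factors.

## 2 Preliminary

An environment has a finite or countable state space of size $S\le\infty$, a set of $A$ actions, a horizon $H$, an initial distribution $\mu$, and transition kernels $\mathbb P_h$. Policies may be randomized and history dependent. We write $P^\pi$ and $\mathbb E^\pi$ for the law and expectation of the trajectory $(s_1,a_1,\dots,s_H,a_H)$, and $d_h^\pi$ for the law of $(s_h,a_h)$. The vectors $(d_h^\pi)_{h\le H}$ form a convex set, and each is attained by a Markov policy (Puterman 1994, Theorem 5.5.1). The symbols $\vee$ and $\wedge$ denote maximum and minimum.

The class $\mathcal R_B$ consists of the rewards $r_h(s,a)\ge0$ whose sum is at most $B$ along every feasible trajectory, as in Zhang, Du and Ji (2020). Rewards in $[0,1]$ belong to $\mathcal R_H$. The expected return of $\pi$ is $J(\pi;r)$. Throughout, $p\in(0,1)$, $0<\epsilon\le B$ and $\eta=\epsilon/B$.

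For $\alpha\in[0,1)$, the Rényi entropy is $H_\alpha(d)=\frac1{1-\alpha}\log\sum_{x:d(x)>0}d(x)^\alpha$. Define
$$
S_\alpha=\frac1A\max_h\sup_\pi e^{H_\alpha(d_h^\pi)},\qquad q=\frac1{1-\alpha},\qquad \kappa=2q-1 .
$$
Given the law of $s_h$, a uniform action at step $h$ maximizes $H_\alpha(d_h^\pi)$. Hence $\log S_\alpha$ is the largest attainable entropy of a state $s_h$, and $1\le S_\alpha\le S_0\le S$.

For $\alpha>0$ and $S_\alpha<\infty$, all entropy maximizers used below exist. Indeed, $d_h^\pi\le A^hd_h^{\rm uniform}$, so dominated convergence makes the objectives continuous on the compact set of Markov policies.

A *row* is a triple $i=(h,s,a)$ with $h<H$, and $\mathbb P_i=\mathbb P_h(\cdot\mid s,a)$. We add an initial row $i_0$ with $\mathbb P_{i_0}=\mu$. Along a trajectory we put $i_h=(h,s_h,a_h)$, so that $s_h\sim\mathbb P_{i_{h-1}}$.

Given a dataset, $N(i)$ counts the visits to row $i$, and $N(i,s)$ counts those followed by $s$. The *empirical model* is $\hat{\mathbb P}_i(s)=N(i,s)/N(i)$. Unvisited rows lead to an absorbing state $\dagger$ with zero reward. Hats denote quantities in this model. The *plug-in planner* solves it by backward induction and acts arbitrarily on unseen states.

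## 3 The sample complexity of the exploration phase

Let $\bar d^\pi(h,s,a)=d_h^\pi(s,a)/H$. We explore with a single Markov policy
$$\pi_\alpha\in\arg\max_\pi H_\alpha(\bar d^\pi).$$

**Why can entropy replace the number of states?** The tabular bound contains $S$ twice: it counts the rows to be visited, and it counts the possible successors of a row. The optimality condition for Rényi entropy controls both. It bounds the average rarity, in the dataset, of the rows met by any policy. It also orders the states so that every policy seldom goes far down the order. Zhang et al. (2021) derive this condition but retain only one of its terms. We use the whole sum.

**Why not discard the rare states?** One can keep $S_\alpha(H/\eta)^{q-1}$ states per step and lose probability at most $\eta$ under every policy (Lemma A.2 and Markov's inequality). A tabular bound on those states scales as $\epsilon^{-2q}$, which is too large for every $\alpha>0$. We instead group trajectories by rarity and require less relative accuracy on the rarer groups.

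**Upper bound.** Write $\ell=\log(2AH/p)$.

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $\alpha\in(0,1)$ and $S_\alpha<\infty$. Collect $M$ independent trajectories with $\pi_\alpha$, where*
$$
M\ \ge\ AS_\alpha H^q\Big[\ell\Big(\frac c\eta\Big)^{q\vee2}+\min\Big\{S\Big(\frac c\eta\Big)^{q\vee2},\ S_\alpha H^{q-1}\Big(\frac c\eta\Big)^{\kappa\vee2}\Big\}\Big]. \tag{2}
$$
*With probability at least $1-p$, the plug-in planner is $\epsilon$-optimal for all $r\in\mathcal R_B$ simultaneously.*

*The same conclusion holds for the uniform mixture of policies $\pi^{(h)}\in\arg\max_\pi H_\alpha(d_h^\pi)$, $h\le H$, if the right side of (2) is multiplied by $H$.*

The proof is in Appendix A. The last statement concerns exactly the dataset of Zhang et al. (2021). The following table takes rewards in $[0,1]$ and omits constants and logarithms.

| Order | Bound (1) | Theorem 3.1 |
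|---|---|---|
| $\alpha\le1/(3+\log H)$ | at least $S^2AH^5/\epsilon^2$ | $S_\alpha^2AH^3/\epsilon^2$ |
| $\alpha=1/3$ | $S^{5/2}A^{3/2}H^6/\epsilon^{5/2}$ | $S_\alpha^2AH^4/\epsilon^2$ |
| $\alpha=1/2$ | $S^3A^2H^7/\epsilon^3$ | $\min\{S_\alpha SAH^4/\epsilon^2,\ S_\alpha^2AH^6/\epsilon^3\}$ |

For example, number the states $1,2,\dots$ and suppose that $\mathbb P_i(s)\le Cs^{-4}$ for all rows. Then $S_{1/3}$ is bounded in terms of $C$. So $O_C(AH^4\ell/\epsilon^2)$ trajectories suffice, however many states are reachable.

**Lower bound.** An *algorithm* collects trajectories adaptively and then outputs a map from rewards to policies.

**Theorem 3.2.** *For each $\alpha\in[0,1)$ there are $c_\alpha,C_\alpha>0$ with the following property. Let $A\ge2$, $\bar S\ge C_\alpha$, $\eta\le1/64$ and $H\ge C_\alpha\log(\bar S/\eta)$. Suppose an algorithm uses at most $M$ trajectories and, in every environment with $S_\alpha\le\bar S$, is $\epsilon$-optimal for all $r\in\mathcal R_B$ simultaneously with probability at least $3/4$. Then*
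$$M\ \ge\ c_\alpha\,A\bar S^2H^\kappa\eta^{-(\kappa\vee2)}.$$
*The bound holds on a family of finite environments that share one known entropy-maximizing policy.*

The proof is in Appendix B. Take $p=1/4$ and $\bar S\ge\ell$. Since $\kappa\ge q$, Theorems 3.1 and 3.2 then agree up to a factor depending only on $\alpha$. The exponent of $1/\epsilon$ is $2$ for $\alpha\le1/3$ and $(1+\alpha)/(1-\alpha)$ for larger $\alpha$.

When $B=1$, the hard rewards lie in $[0,1]$. The exponents of $A$, $S_\alpha$ and $1/\epsilon$ are therefore also optimal for rewards in $[0,1]$. For that smaller class we do not determine the optimal exponent of $H$ at a fixed $\alpha>0$.

## 4 Method

Like (1), Theorem 3.1 does not count the cost of finding the maximizer. This section gives an algorithm for an unknown environment and counts all of its episodes.

**Intrinsic return.** Let $N_k$ and $\hat{\mathbb E}_k$ refer to the data collected before episode $k$, and let $L_k=560\log(2kH/p)$. For a trajectory, define
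$$
X_k=\sum_{h=1}^H\frac{L_k}{N_k(i_{h-1},s_h)},\qquad F_k=\sqrt{X_k\wedge1},
$$
where $L_k/0=\infty$. Summing inverse counts and taking a square root is an idea of Ménard et al. (2021). We make two changes. We count transitions rather than state-action pairs, which removes $S$ from the bonus. We also take the root inside the expectation, which discounts rare trajectories.

**Computation.** Define $\tilde F_k$ like $F_k$, but with each summand of $X_k$ rounded up to a multiple of $\eta^2/(256H)$. Then $F_k\le\tilde F_k\le F_k+\eta/16$. The rounded running sum, capped at $1$, takes $O(H/\eta^2)$ values. After appending it to the state, backward induction maximizes $\hat{\mathbb E}_k^\pi\tilde F_k$ in time polynomial in $k$, $A$, $H$ and $1/\eta$.

> **Algorithm 1.** For $k=1,2,\dots$:
> 1. Compute $\pi_k\in\arg\max_\pi\hat{\mathbb E}_k^\pi\tilde F_k$.
> 2. If the maximum is at most $\eta/8$, stop and return the plug-in planner.
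> 3. Otherwise run $\pi_k$ for one episode and update the counts.

**Theorem 4.1.** *Let $\alpha\in[0,1)$ satisfy $S_\alpha<\infty$, and put $\Gamma=AS_\alpha^2H^\kappa(256/\eta)^{\kappa\vee2}$. With probability at least $1-p$, Algorithm 1 stops within $C\,\Gamma\log^3(\Gamma/p)$ episodes and is $\epsilon$-optimal for all $r\in\mathcal R_B$. Here $C$ is an absolute constant.*

The proof is in Appendix C.

**Discussion.** The algorithm does not depend on $\alpha$, so the theorem applies with the best order for the environment at hand. Taking $\alpha=0$ and $B=H$ recovers $\tilde O(H^3S^2A/\epsilon^2)$. By Theorem 3.2, the algorithm is minimax optimal up to logarithmic factors at every fixed order.

## 5 Conclusion

For rewards with bounded return, the largest attainable Rényi entropy determines the minimax sample complexity of reward-free RL, even with infinitely many states. A single entropy-maximizing policy attains the optimal rate. A count-based algorithm attains it up to logarithmic factors without prior knowledge. The sharp horizon exponent for rewards in $[0,1]$ remains open.

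## A Proof of Theorem 3.1

Call the empirical model *accurate* if $\mathrm{TV}(P^\pi,\hat P^\pi)\le\eta/2$ for every policy $\pi$.

*Proof of Theorem 3.1.* Until it enters $\dagger$, a trajectory of the empirical model uses only feasible transitions. Its return therefore lies in $[0,B]$ for every $r\in\mathcal R_B$. If the model is accurate, then $|J(\pi;r)-\hat J(\pi;r)|\le\epsilon/2$ for all $\pi$ and $r$. The plug-in policy $\hat\pi$ then satisfies, for every $\pi$,
$$J(\pi;r)\le\hat J(\pi;r)+\epsilon/2\le\hat J(\hat\pi;r)+\epsilon/2\le J(\hat\pi;r)+\epsilon .$$
Lemma A.5 shows that the model is accurate with probability at least $1-p$. ∎

Lemma A.5 rests on the optimality condition (Lemmas A.1 and A.2), a chain rule (Lemma A.3), and a concentration bound (Lemma A.4).

**Lemma A.1** (Optimality condition; Zhang et al. 2021). *Let $\alpha\in(0,1)$. Suppose $z$ maximizes $\Phi(x)=\sum_ix_i^\alpha$ over a convex set of nonnegative sequences, and $\Phi(z)<\infty$. Then every $x$ in the set satisfies $\sum_{i:x_i>0}x_iz_i^{\alpha-1}\le\Phi(z)$. In particular, $z_i>0$ whenever $x_i>0$.*

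*Proof.* For $t>0$, the point $(z+tx)/(1+t)$ is in the set. Hence $\Phi(z+tx)-\Phi(z)\le((1+t)^\alpha-1)\Phi(z)$. The left side is a sum of nonnegative terms. Divide by $\alpha t$, let $t\downarrow0$, and apply Fatou's lemma. ∎

Let $z_i$ be the probability that an exploration trajectory visits row $i$. Put $K=AS_\alpha$ when exploring with $\pi_\alpha$, and $K=HAS_\alpha$ when exploring with the mixture. Define
$$u(i)=(Kz_i)^{\alpha-1},\qquad\text{so that}\qquad 1/z_i=Ku(i)^q .$$

**Lemma A.2.**

*(a) Every policy satisfies $\mathbb E^\pi\sum_{h=1}^Hu(i_{h-1})\le2H$.*

*(b) Let $\alpha'\in[0,1)$, $q'=1/(1-\alpha')$ and $S_{\alpha'}<\infty$. For each $h$, the states reachable at step $h$ have an enumeration $\mathrm{rk}_h(s)\in\{1,2,\dots\}$ and weights $v_h(s)>0$ such that*
$$\mathrm{rk}_h(s)\le S_{\alpha'}v_h(s)^{q'-1},\qquad \mathbb E^\pi v_h(s_h)\le1\quad\text{for all }\pi .$$

*Proof.* (a) The initial row has $u(i_0)\le1$. It suffices to show that the other rows contribute at most $H$. For $\pi_\alpha$, apply Lemma A.1 to the vectors $(d_h^\pi)_{h\le H}$, on which $\Phi\le HK^{1-\alpha}$. For the mixture, $u(h,s,a)\le(AS_\alpha d_h^{\pi^{(h)}}(s,a))^{\alpha-1}$. By Lemma A.1 applied at step $h$, this has expectation at most $1$ under every policy.

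(b) If $\alpha'=0$, take any enumeration and $v_h=1$. Otherwise, let $\nu$ be an attainable law of $s_h$ with the largest entropy of order $\alpha'$. Order the states by decreasing $\nu$, and put $v_h=(S_{\alpha'}\nu)^{\alpha'-1}$. Since $\sum_s\nu(s)^{\alpha'}\le S_{\alpha'}^{1-\alpha'}$, Lemma A.1 gives $\mathbb E^\pi v_h(s_h)\le1$. Also $\mathrm{rk}_h(s)\nu(s)^{\alpha'}\le S_{\alpha'}^{1-\alpha'}$, which rearranges to the bound on the rank. ∎

For distributions $P,Q$ on a countable set and a subset $G$, define
$$
D_G(P,Q)=\sum_{x\in G}\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2+\big(\sqrt{P(G^c)}-\sqrt{Q(G^c)}\big)^2 .
$$
This is the squared Hellinger distance $D$ after $G^c$ is merged into one point. It is symmetric, convex in each argument, and at most $2$. Merging points does not increase $D$, so $D_G$ is nondecreasing in $G$. Also $D_\emptyset=0$.

Let $E,E_0,E_1,\dots$ partition the set, with $E_j\subseteq\Omega_j$. The inequality $(x-y)_+\le2\sqrt x\,|\sqrt x-\sqrt y|$ and Cauchy–Schwarz give
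$$
\mathrm{TV}(P,Q)=\sum_x(P(x)-Q(x))_+\le P(E)+2\sum_j\sqrt{P(E_j)\,D_{\Omega_j}(P,Q)}. \tag{3}
$$

The next lemma is a stopped form of the subadditivity of Hellinger distance (Jayram 2009; Foster et al. 2024). We include a proof.

**Lemma A.3.** *Let $P,Q$ be the trajectory laws of one policy in two models. Let $P_h,Q_h$ be the conditional laws of $s_h$ given the preceding history, and let $G_h$ be a set of states determined by that history. For $\Omega=\{s_h\in G_h\text{ for all }h\}$,*
$$D_\Omega(P,Q)\le10\,\mathbb E_P\sum_{h=1}^HD_{G_h}(P_h,Q_h).$$

*Proof.* First suppose every $G_h$ is the whole space. Put
$$\Lambda=\mathbb E_P\sum_hD(P_h,Q_h),\qquad Z_h=\prod_{t\le h}\sqrt{Q_t(s_t)/P_t(s_t)},\qquad Z_0=1.$$
Under $P$, the conditional mean of $Z_h$ given the past is $Z_{h-1}(1-D(P_h,Q_h)/2)$, and $Z_h^2$ is a supermartingale. Let $\sigma$ be the first $h$ with $Z_h>2$, or $H$ if there is none. Then
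$$
1-\mathbb E_PZ_\sigma=\tfrac12\mathbb E_P\sum_{h\le\sigma}Z_{h-1}D(P_h,Q_h)\le\Lambda,
$$
and so $\mathbb E_P(Z_\sigma-1)^2\le2-2\mathbb E_PZ_\sigma\le2\Lambda$.

Since $x\le2(x-1)^2$ for $x\ge2$, we have $\mathbb E_P[Z_\sigma;Z_\sigma>2]\le4\Lambda$. Hence $\mathbb E_PZ_H\ge\mathbb E_P[Z_\sigma;Z_\sigma\le2]\ge1-5\Lambda$. This gives $D(P,Q)=2-2\mathbb E_PZ_H\le10\Lambda$.

In general, replace the first state $s_h\notin G_h$, and everything after it, by a fixed symbol. For the two resulting processes, the conditional distance at step $h$ is $D_{G_h}(P_h,Q_h)$ if the symbol has not yet appeared, and zero otherwise. Apply the first case to them, and then merge all outcomes outside $\Omega$. ∎

We use one external concentration result. If $\hat P$ is the empirical law of $n$ independent draws from a distribution $P$ on $k+1$ points, then
$$\mathbb Ee^{t\,\mathrm{KL}(\hat P\|P)}\le(1-t/n)^{-k}\qquad(0\le t<n)$$
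(Agrawal 2020, Theorem I.3). Since $D\le\mathrm{KL}$, it follows for any discrete $P$ and any fixed finite set $G$ that
$$\mathbb E\exp\big(nD_G(P,\hat P)/2\big)\le2^{|G|}. \tag{4}$$

**Lemma A.4.** *Fix enumerations as in Lemma A.2(b). With probability at least $1-p$, the following holds for all integers $k\ge1$ and all $h\le H$. Let $i$ be the initial row if $h=1$, or any row at step $h-1$ whose state has rank at most $k$ if $h>1$. Then, for $G=\{s:\mathrm{rk}_h(s)\le k\}$,*
$$D_G(\mathbb P_i,\hat{\mathbb P}_i)\le\frac{16(k+\ell)}{Mz_i}.$$

*Proof.* Fix $k$ and $i$, and put $x=k+\ell$. The claim is trivial if $Mz_i\le8x$. Otherwise, since $N(i)$ is binomial with mean $Mz_i$, the Chernoff bound gives $\Pr(N(i)<Mz_i/2)\le e^{-x}$.

Given $N(i)=n$, the successors of $i$ are $n$ independent draws from $\mathbb P_i$. If $n\ge Mz_i/2$, a violation requires $nD_G/2>4x$. By (4), this has probability at most $2^ke^{-4x}\le e^{-x}$.

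For each $k$ there are at most $HAk$ rows to consider. The total failure probability is at most $\sum_k2HAke^{-k-\ell}=p\sum_kke^{-k}<p$. ∎

**Lemma A.5.** *Under the assumptions of Theorem 3.1, the empirical model is accurate with probability at least $1-p$.*

*Proof.* Take $\alpha'=0$ if the first term attains the minimum in (2), and $\alpha'=\alpha$ otherwise. Put $\lambda=q+q'-1\in\{q,\kappa\}$. For either exploration scheme,
$$M\ge K\ell H^q(c/\eta)^{q\vee2},\qquad M\ge KS_{\alpha'}H^\lambda(c/\eta)^{\lambda\vee2}. \tag{5}$$
Use Lemma A.2(b) with this $\alpha'$, and set $v_h=\infty$ on $\dagger$ and on unreachable states. Fix a dataset satisfying Lemma A.4, and fix any policy $\pi$. Define
$$Y_h=\frac1{3H}\sum_{t\le h}\big(u(i_{t-1})+v_t(s_t)\big),\qquad Y=Y_H .$$
Lemma A.2 gives $\mathbb E^\pi Y\le1$.

*Step 1: trajectories with $Y\le y$.* For $y\ge1$, let $G_h$ be the set of values of $s_h$ for which $Y_h\le y$. The event $\Omega$ of Lemma A.3 is then $\{Y\le y\}$.

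Suppose $G_h\neq\emptyset$. Then all states of $G_h$ have weight at most $3Hy$, and so does $s_{h-1}$ when $h>1$. Their ranks are thus at most $k(y)=S_{\alpha'}(3Hy)^{q'-1}$. Lemma A.4 with $k=\lfloor k(y)\rfloor$ gives
$$D_{G_h}(\mathbb P_{i_{h-1}},\hat{\mathbb P}_{i_{h-1}})\le16(k(y)+\ell)Ku(i_{h-1})^q/M .$$
The sum of $u(i_{h-1})$ over the steps with $G_h\ne\emptyset$ is at most $3H(Y\wedge y)$, as one sees from the last such step. Since $\sum u^q\le(\sum u)^q$, Lemma A.3 yields
$$
D_{\{Y\le y\}}(P^\pi,\hat P^\pi)\le\frac{160K}M\Big(\ell(3H)^q+S_{\alpha'}(3H)^\lambda y^{\lambda-q}\Big)\,\mathbb E^\pi(Y\wedge y)^q. \tag{6}
$$

*Step 2: summation over scales.* Let $E_0=\{Y\le1\}$ and $E_j=\{2^{j-1}<Y\le2^j\}$ for $j\ge1$. Put
$$f_j=2^jP^\pi(E_j),\qquad g_j=2^{-j(q-1)}\mathbb E^\pi(Y\wedge2^j)^q .$$
Then $\sum_jf_j\le1+2\mathbb E^\pi Y\le3$ and $g_j\le\mathbb E^\pi Y\le1$. We claim that for $\beta\in\{q,\kappa\}$ and every $n\ge0$,
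$$\sum_{j=0}^n\sqrt{f_jg_j}\;2^{j(\beta-2)/2}\le11\cdot2^{n(\beta-2)_+/2}. \tag{7}$$
If $q<5/4$, then $\beta<3/2$, and the sum is at most $\sqrt3/(1-2^{-1/4})<11$. If $q\ge5/4$, splitting the sum at $2^j=Y$ gives
$$\sum_{j\ge0}2^{-j(q-1)}(Y\wedge2^j)^q\le2Y+\frac Y{1-2^{1-q}}\le9Y .$$
Then $\sum_jg_j\le9$, and (7) follows from Cauchy–Schwarz.

*Step 3: total variation.* Choose $n$ with $4/\eta\le2^n<8/\eta$. Apply (3) with $E=\{Y>2^n\}$ and $\Omega_j=\{Y\le2^j\}$ for $j\le n$. Markov's inequality, (6) and (7) give
$$
\mathrm{TV}(P^\pi,\hat P^\pi)\le\frac\eta4+22\sqrt{\frac{160K}M}\Big(\sqrt{\ell(3H)^q2^{n(q-2)_+}}+\sqrt{S_{\alpha'}(3H)^\lambda2^{n(\lambda-2)_+}}\Big).
$$
For $\beta\in\{q,\lambda\}$ we have $3^\beta2^{n(\beta-2)_+}\le\eta^2(24/\eta)^{\beta\vee2}$. By (5), for $c\ge24$ the right side is at most $\eta/4+44\sqrt{160}\,(24/c)\,\eta$. This is at most $\eta/2$ for a large absolute constant $c$. ∎

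## B Proof of Theorem 3.2

The construction combines the tree and the perturbed uniform transitions of Jin et al. (2020) with a waiting state, as in Domingues et al. (2021). Ridel and Cohen (2026) give the tight lower bound in terms of $S$. Here the tree is entered with small probability at each step, which lets it be much larger than $\bar S$.

**Parameters.** Let $\rho=1$ if $\kappa\le2$, and $\rho=64\eta$ otherwise. Put
$$\gamma=32\eta/\rho\le\tfrac12,\qquad T=\lfloor H/2\rfloor,\qquad w=\rho/T,\qquad c_0=\tfrac12\Big(\frac{1-2^{\alpha-1}}2\Big)^q.$$
Let $m=2^b$ be the largest power of two not exceeding $c_0\bar Sw^{1-q}$. Taking $C_\alpha\ge1/c_0$ ensures that $b\ge0$ and $\bar S\ge4^q$. Since $b\le\log_2\bar S+(q-1)\log_2(H/\eta)$, a large $C_\alpha$ also ensures that $T+b+2\le H$.

**Environments.** The states are a waiting state, a sink, the nodes of a binary tree with $m$ leaves, and $2m$ terminal states $(y,\sigma)\in[m]\times\{\pm1\}$. Label the actions $(j,\omega)$ with $j\le\lfloor A/2\rfloor$ and $\omega=\pm1$. If $A$ is odd, there is one spare action.

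An episode starts in the waiting state. At step $t\le T$, regardless of the action, this state moves to the root with probability $w/(1-(t-1)w)$. Otherwise it stays put. Thus each *entry time* $t\le T$ has probability $w$.

At an internal node, $\omega$ selects the child, and the spare action selects a uniform child. After entry at time $t$, the agent is at some leaf $l$ at step $t+b+1$. There, action $(j,\omega)$ leads to $(y,\sigma)$ with probability
$$\frac{1+\gamma\,\omega\,\sigma\,\theta_{t,l,j}(y)}{2m},\qquad\theta_{t,l,j}\in\{\pm1\}^m .$$
The spare action leads to a uniform terminal state. Terminal states lead to the sink, which is absorbing.

The parameter $\theta$ has $n=Tm^2\lfloor A/2\rfloor$ coordinates. Let $\mathrm{dist}(\theta,\theta')$ be the fraction of coordinates on which $\theta$ and $\theta'$ differ. All these environments have the same feasible trajectories, and hence the same class $\mathcal R_B$.

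*Proof of Theorem 3.2.* By Lemma B.1, the algorithm's guarantee applies to every $\theta$, and the uniform policy is a common entropy maximizer. Let $\hat\theta$ be any parameter for which the output map is $\epsilon$-optimal on all the finitely many rewards constructed in Lemma B.2. If there is no such parameter, choose $\hat\theta$ arbitrarily. By Lemma B.2, $\mathrm{dist}(\hat\theta,\theta)\le1/8$ with probability at least $3/4$. Hence $\mathbb E_\theta\,\mathrm{dist}(\hat\theta,\theta)\le3/8$.

We now follow Assouad's method. Let $Q_\theta$ be the law of the whole interaction, and let $\theta^x$ be $\theta$ with coordinate $x$ flipped. The probabilities of misestimating coordinate $x$ under $\theta$ and under $\theta^x$ sum to at least $1-\mathrm{TV}(Q_\theta,Q_{\theta^x})$. So the average of $\mathrm{TV}(Q_\theta,Q_{\theta^x})$ over $\theta$ and $x$ is at least $1/4$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{KL}(Q_\theta\|Q_{\theta^x})$ is at least $1/8$.

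Flipping a coordinate changes only the two rows of one action pair, at one leaf and one step. Each changed row has divergence
$$\frac\gamma m\log\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}m .$$
A visit to a leaf involves at most $m$ coordinates, and the expected number of such visits is at most $\rho M$. The chain rule for KL divergence gives $\sum_x\mathrm{KL}(Q_\theta\|Q_{\theta^x})\le3\gamma^2\rho M$. Using $m\ge c_0\bar Sw^{1-q}/2$, we conclude that
$$
M\ge\frac n{24\gamma^2\rho}=\frac{n\rho}{24\cdot32^2\,\eta^2}\ge c'_\alpha\,A\bar S^2H^\kappa\rho^{2-\kappa}\eta^{-2}
$$
for some $c'_\alpha>0$. Substituting the value of $\rho$ proves the theorem. ∎

**Lemma B.1.** *For every $\theta$, we have $S_\alpha\le\bar S$. The uniform policy maximizes $H_\alpha(\bar d^\pi)$ and every $H_\alpha(d_h^\pi)$.*

*Proof.* Group the states into the waiting state, the sink, the levels of the tree, and the set of terminal states. At each step, the mass of a group does not depend on the policy. The uniform policy spreads this mass uniformly over the group's state-action pairs, because the perturbations of paired actions cancel. By concavity, it maximizes all the stated entropies.

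The tree levels and the terminal set have sizes $1,2,\dots,2m$, and each has mass at most $w$. So the law $\nu$ of $s_h$ satisfies
$$\sum_{s:\nu(s)>0}\nu(s)^\alpha\le2+\frac{w^\alpha(2m)^{1-\alpha}}{1-2^{\alpha-1}}\le2+\frac{\bar S^{1-\alpha}}2\le\bar S^{1-\alpha}.\qquad∎$$

**Lemma B.2.** *If $\mathrm{dist}(\theta,\theta')>1/8$, there is a reward in $\mathcal R_B$ for which no policy is $\epsilon$-optimal under both $\theta$ and $\theta'$.*

*Proof.* For each $t$, choose $(l_t,j_t)$ to maximize the Hamming distance between $\theta_{t,l,j}$ and $\theta'_{t,l,j}$, and call the maximum $\Delta_t$. Then $\sum_t\Delta_t>Tm/8$. Put $\phi_t=(\theta_{t,l_t,j_t}-\theta'_{t,l_t,j_t})/2$.

At step $t+b+1$, give reward $B/2$ for the actions $(j_t,\pm1)$ at leaf $l_t$. At step $t+b+2$, give reward $\frac B4(1+\sigma\phi_t(y))$ in state $(y,\sigma)$. All other rewards are zero. A feasible trajectory meets at most one leaf and one terminal state, so this reward is in $\mathcal R_B$.

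Condition on entry time $t$. Action $(j_t,\omega)$ at leaf $l_t$ has expected return
$$\frac{3B}4+\frac{B\gamma\omega\Delta_t}{4m}\ \text{ under }\theta,\qquad\frac{3B}4-\frac{B\gamma\omega\Delta_t}{4m}\ \text{ under }\theta' .$$
Every other choice of leaf and action returns at most $B/2$.

A policy chooses its leaf and action before any transition that depends on the parameter. Its two values therefore sum to at most $3B\rho/2$. The two optimal values sum to at least
$$\frac{3B\rho}2+\frac{B\gamma w}{2m}\sum_t\Delta_t>\frac{3B\rho}2+\frac{B\gamma\rho}{16}=\frac{3B\rho}2+2\epsilon.\qquad∎$$

## C Proof of Theorem 4.1

*Proof of Theorem 4.1.* Work on the events of Lemmas C.1 and C.3, which hold together with probability at least $1-p$.

If the algorithm stops before episode $k$, then $\hat{\mathbb E}_k^\pi F_k\le\eta/8$ for all $\pi$. By Lemma C.2 the model is accurate. The planner is then $\epsilon$-optimal, as shown at the start of Appendix A.

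Choose $n$ with $128/\eta\le2^n<256/\eta$, so that $2^n\le\Gamma$. Suppose the algorithm runs episodes $1,\dots,M$, where $M\ge2^n$. In each of them $\hat{\mathbb E}_k^{\pi_k}F_k>\eta/16$, and Lemma C.2 gives $\mathbb E^{\pi_k}F_k>\eta/64$. By Lemma C.3,
$$\frac{M\eta}{128}\le2L_M\sqrt{3(n+1)MAS_\alpha^2H^\kappa2^{n(\kappa-2)_+}} .$$
Since $n+1\le L_M$, it follows that $M\le3\Gamma L_M^3$. As $\Gamma\ge256^2H$, this forces $M\le C\,\Gamma\log^3(\Gamma/p)$. ∎

The first lemma avoids a union bound over states. It indexes rows by their first visit, as Chen, Pacchiano and Zhang (2024) do. It indexes sets of successors by sample positions, as in sample compression (Littlestone and Warmuth 1986).

**Lemma C.1.** *With probability at least $1-p/2$, the following holds before every episode $k$. For every visited row $i$ and every set $G\subseteq\{s:N_k(i,s)>0\}$,*
$$D_G(\mathbb P_i,\hat{\mathbb P}_{k,i})\le\frac{|G|\,L_k}{40\,N_k(i)}.$$

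*Proof.* Attach to each row $i$ an independent i.i.d. sequence with law $\mathbb P_i$, whose entries are read at successive visits. Suppose episode $j$ visits a new row at step $h\in\{0,\dots,H-1\}$. Conditionally on the past, the sequence of this row is still i.i.d. with law $\mathbb P_i$.

Let $\hat P$ be the empirical law of its first $n$ entries. Fix a set of $g\ge1$ positions among them, and let $G$ be the set of values at those positions. Let $\tilde P$ be the empirical law of the other $n-g$ entries, which are independent of $G$. By convexity,
$$nD_G(\mathbb P_i,\hat P)\le(n-g)D_G(\mathbb P_i,\tilde P)+2g,$$
where the first term is zero if $g=n$. Then (4) gives $\mathbb E\exp(nD_G(\mathbb P_i,\hat P)/2)\le(2e)^g$.

Put $\delta=p/(12Hj^2n^2)$. There are at most $n^g$ sets of $g$ positions. By Markov's inequality, except with probability $\sum_{g\ge1}\delta^g\le2\delta$, all sets of positions satisfy
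$$nD_G(\mathbb P_i,\hat P)\le2g\log(2en/\delta).$$
The sum of $2\delta$ over $h$, $j$ and $n$ is less than $p/2$.

Every nonempty set $G$ of observed successors arises from $|G|$ positions. Before episode $k$ we have $j,n\le k$, so $2\log(2en/\delta)\le14\log(2kH/p)=L_k/40$. ∎

**Lemma C.2.** *On the event of Lemma C.1, for all $k$ and $\pi$,*
$$\hat{\mathbb E}_k^\pi F_k\le4\,\mathbb E^\pi F_k,\qquad\mathrm{TV}(P^\pi,\hat P_k^\pi)\le4\,\hat{\mathbb E}_k^\pi F_k .$$

*Proof.* Drop the indices $k$ and $\pi$. For $x>0$, let $G_h$ be the set of values of $s_h$ for which the first $h$ summands of $X$ total at most $x$. This set contains only observed successors, and it is empty at an unvisited row. At a visited row $i=i_{h-1}$,
$$\frac{|G_h|L}{N(i)}=\sum_{s\in G_h}\hat{\mathbb P}_i(s)\frac L{N(i,s)} .$$
Apply Lemma A.3 with the empirical model in the role of $P$. With Lemma C.1, it gives
$$
D_{\{X\le x\}}(\hat P,P)\le\frac14\hat{\mathbb E}\sum_{h:\,s_h\in G_h}\frac{L}{N(i_{h-1},s_h)}\le\frac14\hat{\mathbb E}(X\wedge x). \tag{8}
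$$

For the first claim, note that $F\le1$ everywhere and $F=1$ outside $\{X\le1\}$. Apply $a\le2b+2(\sqrt a-\sqrt b)^2$ to the two probabilities of each trajectory in $\{X\le1\}$, and to those of the complement. Together with (8), this gives
$$\hat{\mathbb E}F\le2\,\mathbb EF+2D_{\{X\le1\}}(\hat P,P)\le2\,\mathbb EF+\tfrac12\hat{\mathbb E}F,$$
and the first claim follows.

For the second claim, let $E_j=\{4^{-j-1}<X\le4^{-j}\}$ for $j\ge0$. Since $X>0$, these sets and $\{X>1\}$ form a partition. By (3) and (8),
$$
\mathrm{TV}(\hat P,P)\le\hat P(X>1)+\sum_{j\ge0}\sqrt{2^{-j}\hat P(E_j)}\ \sqrt{2^j\,\hat{\mathbb E}(F\wedge2^{-j})^2}.
$$
We have $\sum_j2^{-j}\hat P(E_j)\le2\hat{\mathbb E}F$. Splitting at $2^{-j}=F$ shows that $\sum_j2^j(F\wedge2^{-j})^2\le4F$. By Cauchy–Schwarz, the right side is at most $(1+\sqrt8)\hat{\mathbb E}F\le4\hat{\mathbb E}F$. ∎

**Lemma C.3.** *With probability at least $1-p/2$, for every $n\ge0$ and every number $M\ge2^n$ of episodes run,*
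$$\sum_{k=1}^M\mathbb E^{\pi_k}F_k\le M2^{-n}+2L_M\sqrt{3(n+1)MAS_\alpha^2H^\kappa2^{n(\kappa-2)_+}} .$$

*Proof.* Use Lemma A.2(b) with $\alpha'=\alpha$, and put $V=\frac1H\sum_hv_h(s_h)$. Then $\mathbb E^\pi V\le1$ for all $\pi$. On a trajectory with $V\le2^j$, all ranks are at most $S_\alpha(2^jH)^{q-1}$. Such trajectories therefore use a fixed set of at most
$$W_j=AS_\alpha^2H^\kappa2^{j(\kappa-1)}$$
transitions $(i,s)$.

Let $\xi_{k,j}\in[0,1]$ be the value of $F_k^2\mathbf 1\{V\le2^j\}$ on the trajectory of episode $k$. For $k\le M$ we have $F_k^2\le\sum_h\big(1\wedge L_M/N_k(i_{h-1},s_h)\big)$. Each use of a transition increases its count, so
$$\sum_{k\le M}\xi_{k,j}\le W_j\big(1+L_M(1+\log M)\big)\le W_jL_M^2 .$$

Any random variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Apply this conditionally on the past in each episode, and use Ville's inequality for nonnegative supermartingales. Except with probability $p2^{-j-2}$, for all $M\ge2^j$,
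$$\sum_{k\le M}\mathbb E^{\pi_k}[F_k^2;V\le2^j]\le2\sum_{k\le M}\xi_{k,j}+2\log\frac{2^{j+2}}p\le4W_jL_M^2 .$$
These failure probabilities sum to $p/2$ over $j\ge0$.

Let $E_0=\{V\le1\}$ and $E_j=\{2^{j-1}<V\le2^j\}$ for $j\ge1$. Put $f_j=\frac{2^j}M\sum_{k\le M}P^{\pi_k}(E_j)$, so that $\sum_jf_j\le3$. Markov's inequality on $\{V>2^n\}$ and Cauchy–Schwarz on each $E_j$ give
$$\sum_{k\le M}\mathbb E^{\pi_k}F_k\le M2^{-n}+\sum_{j=0}^n\sqrt{M2^{-j}f_j\cdot4W_jL_M^2}.$$
For $j\le n$ we have $2^{-j}W_j\le AS_\alpha^2H^\kappa2^{n(\kappa-2)_+}$. Since $\sum_{j\le n}\sqrt{f_j}\le\sqrt{3(n+1)}$, the lemma follows. ∎
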